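\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EFEG}{\mathsf{EF}\,\mathsf{EG}\,p}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}
\begin{frontmatter}
\title{Converging recurrent graph neural networks with finitely many states express the alternation-free $\mu$-calculus on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent graph neural network (GNN) classifies the nodes of a graph by applying one message-passing layer repeatedly. It is converging if, on every finite graph, all feature vectors eventually stop changing. Such a network evaluates a single least or greatest fixed point easily. A fixed point built on one of the opposite polarity is harder, because no node knows when the inner computation has finished. Existing constructions use the graph size, a global halting test, or unbounded counters on undirected graphs. It has recently been argued that convergence with finitely many states does not suffice. In this paper, we show that it does. Every sentence of the alternation-free graded $\mu$-calculus is computed, on all finite directed graphs, by a converging ReLU network with $0/1$ features. Max aggregation suffices for ungraded sentences, including all of CTL. On $n$ nodes the network stabilizes in $O(n)$ rounds, and each node revises its answer $O(\log n)$ times. Both orders are optimal. The construction accumulates attributes without removing them, and uses the order of their creation as a clock that schedules restarts. We also show that neither the synchrony of the updates nor the monotonicity of the rules can be dispensed with.
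\end{abstract}

\begin{keyword}
Graph neural networks \sep expressive power \sep finite precision \sep modal $\mu$-calculus \sep convergence
\end{keyword}
\end{frontmatter}

\section{Introduction}

Graph neural networks (GNNs) learn from relational data by letting each node update a feature vector from those of its neighbors. One set of weights applies to graphs of every size, so an architecture can learn a classifier exactly only if some fixed weights express it on all graphs. Modal logic is the usual measure of this expressive power \citep{kuusisto2026}. Networks of fixed depth express graded modal logic \citep{barcelo2020}, but they cannot express even reachability.

Recurrent GNNs lift this restriction by iterating a layer. In the original model, the answer is read at a fixed point of the iteration \citep{scarselli2009}. Their logical counterpart is the graded $\mu$-calculus, which adds least and greatest fixed points to graded modal logic. \citet{bollen2025} expressed this logic using a global halting test, and asked whether convergence could replace that test. \citet{bollen2026} gave a positive answer for undirected graphs. Their networks hold counters that grow with the graph, and their protocol needs every edge to carry information in both directions.

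For directed graphs, the known results are much weaker. \citet{bonet2026} obtained converging networks for Boolean combinations of reachability and safety properties. He also proved that networks satisfying certain regularity assumptions cannot compute $\EFEG$, which says that some infinite walk eventually visits only nodes labeled $p$. He concluded that composing fixed points of opposite polarities requires a halting test or growing counters. Without the regularity assumptions, the question has remained open: \emph{can a converging GNN with finitely many states compose such fixed points on directed graphs?}

A similar difficulty was studied in Relational Concept Analysis by \citet{dolques2026}. They showed that a short-lived concept can enter a circuit of relations and be passed around it forever. They restored convergence by never removing a relational attribute. Its definition is frozen at creation, and it is kept as a \emph{dangling attribute} after the concept it refers to has disappeared. Applied directly to $\EFEG$, this remedy converges to a wrong answer. It has, however, a second consequence: each attribute is created once, so it has a well-defined rank. A small record frozen at creation lets the nodes replay these ranks at other speeds, even after the attributes have been erased. We use such replays to build a clock whose period doubles although no node stores it.

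In this paper, we answer the question positively for any number of nested compositions. Every sentence of the alternation-free graded $\mu$-calculus is computed by a converging finite-state network on all directed graphs (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The network needs no node identifiers, no global readout, and no bound on the size or degree of the graph. The works above do not provide converging networks for this logic on directed graphs even with unbounded precision. Our result does not cover sentences in which a least and a greatest fixed point depend on each other.

Section~\ref{sec:background} presents the networks and the logic. Section~\ref{sec:issues} gives a divergent example and rules out three simple repairs. Section~\ref{sec:ensuring} constructs the converging network. Earlier work is discussed in Sect.~\ref{sec:related}, and Sect.~\ref{sec:conclusion} states what remains open.

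\section{Introduction to recurrent GNNs}
\label{sec:background}

This section fixes the model and the properties to be computed. The property $\EFEG$ serves as a running example.

\subsection{GNN basics}

A \emph{graph} $G=(V,E,\lambda)$ has a finite non-empty node set $V$, edges $E\subseteq V\times V$, and labels $\lambda:V\to2^\Pi$, where $\Pi$ is a fixed finite set of propositions. We write $n=|V|$, and $N(v)$ for the set of successors of $v$. The length of a shortest directed path from $v$ to a set $Z$ is $\dist(v,Z)$. We say that $v$ \emph{reaches} $Z$ when this length is finite, possibly zero.

\begin{definition}[Finite-state network]
A finite-state network with counting bound $h\ge1$ has a state set $Q=\{0,1\}^d$, an initialization $\iota:2^\Pi\to Q$, an update function $\delta:Q\times\{0,\dots,h\}^d\to Q$, and a designated output bit. Its states on $G$ are $x_0(v)=\iota(\lambda(v))$ and
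\[
x_{t+1}(v)=\delta\Bigl(x_t(v),\ \min\Bigl(h,\sum_{u\in N(v)}x_t(u)\Bigr)\Bigr),
\]
where the minimum is taken in each coordinate.
\end{definition}

Information thus travels only from a node to its predecessors. For $h=1$, the aggregation is the coordinatewise maximum. For any $h$, the network is an ordinary recurrent GNN with sum aggregation and a feedforward ReLU combination function with integer weights. Indeed, $\min(h,y)=h-\relu(h-y)$, and an integer test $y\ge j$ equals $\relu(y-j+1)-\relu(y-j)$. A Boolean circuit for $\delta$ is then evaluated using $1-x$ for negation and $\relu(x+x'-1)$ for conjunction.

\begin{definition}[Convergence]
A network is converging if on every graph there is a time $t$ with $x_{t+1}=x_t$. It computes a node property if, at that time, the output bit is $1$ exactly at the nodes having the property.
\end{definition}

This is the notion of \citet{bollen2026}. Every coordinate must stabilize, so no node may keep a clock running forever.

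\subsection{Stratified programs}

We use two modalities. The formula $\Diamond_jY$ holds at $v$ if at least $j$ successors of $v$ have $Y$. Its dual $\Box_jY$ holds if fewer than $j$ successors lack $Y$.

\begin{definition}[Stratified program]
A stratified program has finitely many attributes, partitioned into non-empty strata $M_1,\dots,M_m$, and one output attribute. Each $X\in M_i$ has a rule $X\leftarrow\beta_X$, where $\beta_X$ is built with $\wedge$ and $\vee$ from:
\begin{itemize}
\item static atoms $p$, $\neg p$, $Y$, $\neg Y$, with $p\in\Pi$ and $Y$ in a lower stratum;
\item live atoms $Y$, $\Diamond_jY$, $\Box_jY$, with $Y\in M_i$ and $1\le j\le h$.
\end{itemize}
The strata are evaluated in order. The value of stratum $i$ is the least set of pairs $(v,X)\in V\times M_i$ that is closed under its rules.
\end{definition}

This least set exists because live atoms are monotone. For example, $\EFEG=\mu X.(\Diamond_1X\vee\nu Y.(p\wedge\Diamond_1Y))$ is the attribute $B$ of the program
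\begin{equation}\label{eq:example}
A\leftarrow\neg p\vee\Box_1A\quad\text{(stratum 1)},\qquad
B\leftarrow\neg A\vee\Diamond_1B\quad\text{(stratum 2)}.
\end{equation}

Formulas of the graded $\mu$-calculus are built from $p$, $\neg p$ and variables using $\wedge,\vee,\Diamond_j,\Box_j,\mu,\nu$. A sentence is \emph{alternation-free} if no $\nu$-subformula has a free variable that is bound by $\mu$, and conversely.

Such a sentence translates into a stratified program of linear size, by a standard argument \citep{cleaveland1993}. Its maximal $\nu$-subformulas are sentences, and each is the negation of a dual sentence beginning with $\mu$. These duals are translated recursively and placed in lower strata. The remaining formula has only least fixed points. It becomes one stratum, with one attribute per subformula, because nested least fixed points can be taken simultaneously \citep{arnold2001}. It is therefore enough to treat stratified programs.

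\section{Convergence issues with nested fixed points}
\label{sec:issues}

A single stratum is easy to compute, since attributes can be added until none is missing. With two strata, the second one starts from provisional values of the first.

\subsection{A divergent example}
\label{sec:example}

Consider the circuit $v_0\to v_1\to v_2\to v_0$, with $p$ at $v_1$ and $v_2$. No node satisfies $\EFEG$. Let us initialize $A$ to $\neg p$ and recompute both rules of \eqref{eq:example} at every round. Table~\ref{tab:diverge} shows the result.

\begin{table}[htb]
\centering\small
\caption{Simultaneous evaluation of program \eqref{eq:example} on a circuit of length three.}
\label{tab:diverge}
\begin{tabular}{|c|cccccc|}
\hline
time&0&1&2&3&4&5\\\hline
$A$&$v_0$&$v_0,v_2$&all&all&all&all\\
$B$&none&$v_1,v_2$&$v_0,v_1$&$v_0,v_2$&$v_1,v_2$&$v_0,v_1$\\\hline
\end{tabular}
\end{table}

The attribute $B$ is created because $A$ is still missing. That reason has vanished by time 2, but $B$ keeps circulating with period three. This is the mechanism described by \citet{dolques2026}. If attributes are never removed, the process converges, but all three nodes wrongly keep $B$.

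\subsection{Limits of simple repairs}

We now show that three natural repairs must fail. We first note that a converging node cannot wait long once its successors are stable.

\begin{lemma}\label{lem:speed}
Run a converging finite-state network on a graph whose only circuits are self-loops. If every simple path from $v$ has at most $\ell$ nodes, then the state of $v$ is constant from time $|Q|\ell$ on.
\end{lemma}

\begin{proof}
By induction, the successors of $v$ other than $v$ are constant from time $|Q|(\ell-1)$. From then on, $v$ iterates one fixed map from $Q$ to $Q$. This iteration reaches a fixed point, so it does so within $|Q|$ rounds.
\end{proof}

The first repair would be to accumulate attributes and restart a bounded number of times. The next proposition excludes it.

\begin{proposition}\label{prop:changes}
Suppose that a converging finite-state network computes $\EFEG$. For every $J$, there is a graph with at most $(|Q|+2)^J$ nodes on which some node changes its output at least $J$ times.
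\end{proposition}

\begin{proof}
For a word $w$ over $\{p,\neg p\}$, let $G(w)$ be the path labeled by $w$, with a self-loop on its last node. Its first node satisfies $\EFEG$ exactly when $w$ ends in $p$. Let $w_0=p$. To obtain $w_{j+1}$, repeat the last letter of $w_j$ until the length is $|Q||w_j|+1$, then append the opposite letter. Thus $|w_J|\le(|Q|+2)^J$.

The state of the first node at time $t$ depends only on the first $t+1$ labels along its walk. At time $|Q||w_j|$, it is therefore the same in $G(w_J)$ as in $G(w_j)$. By Lemma~\ref{lem:speed}, its output is then the correct one for $G(w_j)$. These outputs alternate for $j=0,\dots,J$.
\end{proof}

The second repair would be a network whose limit does not depend on timing. A \emph{schedule} is an infinite sequence of node sets in which every node occurs infinitely often. At each step, only the nodes of the current set are updated.

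\begin{proposition}\label{prop:async}
No message-passing network, even with infinitely many states, converges to the value of $\EFEG$ on every graph under every schedule.
\end{proposition}

\begin{proof}
Suppose that one does. Let $H$ consist of a node $u$ without $p$, pointing to a node with $p$ and a self-loop. Let the synchronous computation on $H$ be constant from time $\theta\ge1$. Consider the circuit $v_0\to\dots\to v_\theta\to v_0$, with $p$ everywhere except at $v_0$. None of its nodes satisfies $\EFEG$.

Let $H_J$ consist of $H$ and $J$ copies of the path $v_0\to\dots\to v_\theta$. The last node of copy 1 points to $u$, and that of copy $j>1$ points to the first node of copy $j-1$. All nodes of $H_J$ satisfy $\EFEG$. We begin with $\theta$ synchronous steps on both graphs. Each copy is then in the same configuration as the circuit, and $u$ has the state of $v_0$, because the first $\theta+1$ labels along the corresponding walks agree.

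A \emph{sweep} of the circuit treats $v_\theta,\dots,v_0$ in this order, updating each node alone until an update changes nothing. In $H_J$, we perform the updates of sweep $j$ in copies $j,\dots,J$ only. By induction, these copies keep the configuration of the circuit: while their last node is treated, its successor has the state that $v_0$ had before sweep $j$.

When a node of copy $j$ is treated in sweep $j$, all other nodes that it reaches are stable, and remain so under any continuation of the schedule. Its treatment must therefore end, with output $1$. Since $J$ is arbitrary, the sweeps form a schedule under which $v_0$ outputs $1$ infinitely often on the circuit. This is a contradiction.
\end{proof}

The third repair would be a general method for running one converging network on the result of another. On directed graphs there is no such method.

\begin{proposition}\label{prop:compose}
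There are two converging finite-state networks, neither of which ever removes an attribute, whose composition is computed by no converging finite-state network.
\end{proposition}

\begin{proof}
The first network computes $R\leftarrow\neg q\wedge(p\vee\Diamond_1R)$. The second receives $R$ as a label and starts with $D=R$. At each round, it adds $D$ wherever $\Diamond_1D$ holds, and adds its output attribute wherever $\Diamond_1D\wedge\Diamond_1\neg D$ holds. The composition accepts a node exactly when two of its successors are at different distances from $R$.

Suppose that a converging network with state set $Q$ computes this property. Put $L=|Q|^2+1$ and $\theta=|Q|(L+1)$. For $y,z\in\{1,\dots,L\}$, take a root labeled $q$ with two branches. The left branch is a path of $y$ nodes labeled $q$, followed by one node labeled $p$. The right branch is a path of $L$ nodes labeled $q$, each of which also points to its own side path of $\theta$ nodes. The side paths are unlabeled, except that the $z$-th one ends in a node labeled $p$. The successors of the root are at distances $y$ and $z$ from $R$.

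At time $\theta$, the state of the root does not yet depend on $z$, and its left successor is constant by Lemma~\ref{lem:speed}. Two values $y\ne y'$ give these two nodes the same pair of states at that time. With $z=y$, the root has the same final state in both graphs, although the correct answers differ.
\end{proof}

A network for $\EFEG$ must therefore retract its answer unboundedly often and exploit synchrony. A general construction must also use the monotonicity of the rules.

\section{Ensuring convergence with finitely many states}
\label{sec:ensuring}

Fix a stratified program with $m$ strata of at most $a$ attributes each, and put $M_0=\emptyset$. We first define ranks (Sect.~\ref{sec:prelim}) and a process that evaluates the program with doubling time limits (Sect.~\ref{sec:process}). We then implement this process by a finite-state network (Sect.~\ref{sec:network}).

\subsection{Preliminaries}
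\label{sec:prelim}

Let $O$ be the set of pairs $(v,X)$ such that $v$ currently \emph{owns} the program attribute $X$. We wish to accumulate the attributes of one stratum, starting from a node set $Z$. An auxiliary attribute $W$ spreads from $Z$ and wakes the nodes that take part.

\begin{definition}[Rank]\label{def:rank}
Let $O$, $Z\subseteq V$ and $i\in\{0,\dots,m\}$ be given. The premise of $W$ is $\Diamond_1W$, and the premise of $X\in M_i$ is $W\wedge\beta_X$. The atoms $W$ and $\Diamond_1W$ count as live. Static atoms are evaluated on $O$. Put
\begin{align*}
F_0&=O\cap(V\times M_i),\qquad F_1=F_0\cup(Z\times\{W\}),\\
F_{r+1}&=F_r\cup\{(v,X)\mid\text{the premise of $X$ holds at $v$ on $F_r$}\}\quad(r\ge1).
\end{align*}
The rank of a pair in $V\times(M_i\cup\{W\})$ is the least $r$ such that it belongs to $F_r$, or $\infty$ if there is none.
\end{definition}

In particular, $(v,W)$ has rank $1+\dist(v,Z)$. The following lemma says that an unfinished computation always has a witness of any prescribed smaller rank.

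\begin{lemma}\label{lem:rank}
If a pair at $v$ has finite rank $\rho$ and $1\le T\le\rho$, then $v$ reaches a node having a pair of rank exactly $T$. In particular, finite ranks are at most $(a+1)n$.
\end{lemma}

\begin{proof}
Let $\rho\ge2$. The premise of the pair holds on $F_{\rho-1}$. It fails on $F_{\rho-2}$, by minimality if $\rho\ge3$, and because $F_0$ contains no pair with $W$ if $\rho=2$. Hence some pair at $v$, or at a successor of $v$, has rank $\rho-1$. We repeat this argument down to $T$. The bound follows because there are at most $(a+1)n$ pairs.
\end{proof}

\subsection{The doubling process}
\label{sec:process}

The process works in phases. Each phase clears a region and recomputes it up to a time limit. The next phase starts wherever that limit was hit.

\begin{definition}[Doubling process]
Start with $O=\emptyset$ and $Z_0=V$. For $k\ge0$, put
\[
T_k=2^{k+1},\qquad V_k=\{v\mid\dist(v,Z_k)\le T_k-2\}.
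\]
Phase $k$ consists of the runs $(k,0),\dots,(k,m)$. Run $(k,i)$ uses the ranks given by the current $O$, the set $Z_k$ and the index $i$.
\begin{itemize}
\item Run $(k,0)$ removes from $O$ all pairs at nodes of $V_k$.
\item For $i\ge1$, run $(k,i)$ adds to $O$ the pairs of $V\times M_i$ of rank less than $T_k$.
\end{itemize}
In each run, the pairs of rank exactly $T_k$ are called late. The set $Z_{k+1}$ consists of the nodes having a late pair in some run of phase $k$.
\end{definition}

The set $V_k$ consists of the nodes where $W$ has rank less than $T_k$. Phase $k$ therefore changes $O$ only at nodes of $V_k$. The other nodes serve as constants.

Table~\ref{tab:phases} follows the example of Sect.~\ref{sec:example}. Phase 1 wrongly gives $B$ to $v_0$ and $v_1$, but it also has late pairs. These start phase 2, which corrects the error.

\begin{table}[htb]
\centering\small
\caption{The doubling process on the circuit of length three. Ranks are listed for $v_0,v_1,v_2$, and late pairs are starred.}
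\label{tab:phases}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$&$T_k$&$Z_k$&ranks of $A$&ranks of $B$&$Z_{k+1}$\\\hline
0&2&$V$&$2^*,4,3$&$2^*,2^*,2^*$&$V$\\
1&4&$V$&$2,4^*,3$&$3,2,4^*$&$\{v_1,v_2\}$\\
2&8&$\{v_1,v_2\}$&$3,5,4$&$\infty,\infty,\infty$&$\emptyset$\\\hline
\end{tabular}
\end{table}

A node cannot ask its successors to recompute. The next theorem shows that it never needs to.

\begin{theorem}\label{thm:process}
Let $K$ be least such that $T_K>(a+1)n$. Then $Z_k=\emptyset$ for all $k>K$, and after phase $K$ the set $O$ is the value of the program.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank}, phase $K$ has no late pair. A phase with $Z_k=\emptyset$ has no pair of positive finite rank. This proves the first claim.

Let $\kappa(v)$ be the largest $k$ such that $v$ reaches $Z_k$. It exists because $Z_0=V$. For $k>\kappa(v)$, the node $v$ is outside $V_k$, so its attributes do not change after phase $\kappa(v)$. We prove by induction on $k=\kappa(v)$ that they are then correct.

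Let $U$ be the set of nodes that $v$ reaches. It is closed under successors and disjoint from $Z_{k+1}$. Lemma~\ref{lem:rank} gives:
\begin{equation}\label{eq:nolate}
\text{in phase $k$, every finite rank at a node of $U$ is less than $T_k$.}
\end{equation}
Each $u\in U$ has $\kappa(u)\le k$. If $\kappa(u)=k$, then $(u,W)$ has finite rank, and \eqref{eq:nolate} gives $u\in V_k$. Hence the nodes of $U\setminus V_k$ have $\kappa(u)<k$. By the induction hypothesis, they are correct throughout phase $k$.

We now show, by induction on $i\ge1$, that run $(k,i)$ leaves stratum $i$ correct on $U$. Let $L$ be the true value of that stratum on $U$. As $U$ is closed under successors, $L$ is the least subset of $U\times M_i$ closed under the rules. During the run, the static atoms are correct on $U$. Since run $(k,0)$ has cleared $V_k$, the pairs of $F_0$ on $U$ are exactly those of $L$ outside $V_k$. By monotonicity, $F_r\cap(U\times M_i)\subseteq L$ for all $r$. In particular, the result $P=F_{T_k-1}\cap(U\times M_i)$ is contained in $L$.

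It remains to check that $P$ is closed under the rules. Suppose that $\beta_X$ holds at $u\in U$ on $P$. Then $(u,X)\in L$ by monotonicity. If $u\notin V_k$, this pair is in $F_0$, and hence in $P$. If $u\in V_k$, then $(u,W)\in F_{T_k-1}$, so $(u,X)$ has rank at most $T_k$. By \eqref{eq:nolate}, it belongs to $P$. Thus $P=L$.
\end{proof}

\subsection{A converging network}
\label{sec:network}

No node can store $T_k$. We represent it instead as the time between consecutive \emph{ticks}, which occur simultaneously at all nodes of $Z_k$. A run starts at one tick and advances by one rank every two rounds. A replay starts at the next tick and advances by one rank per round. The two meet exactly at rank $T_k$, which identifies the late pairs. Slower replays reach these pairs after multiples of $T_k$ rounds, and so provide the ticks of the next phase.

Replays are carried by \emph{flags}, which go up when an attribute is created and fall when a replay passes. They continue during the next phase, when the attribute itself may have been erased. For this reason, they rely on a record made at creation, in the manner of a dangling attribute.

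\paragraph{Memory}
Put $C=3(m+1)$. A node stores its label, one ownership bit per program attribute, and tick bits $\tau(b,j)$ for $b\in\{0,1\}$ and $0\le j<C$. It also has one \emph{channel} $(b,i)$ for each $b\in\{0,1\}$ and $0\le i\le m$. This channel has its own copy of $W$, and a \emph{record} for each $X\in M_i\cup\{W\}$. A record contains a trigger, a late bit, and flags numbered $0,\dots,c_i$, where $c_i=3C-3i-4$. The \emph{delay} of flag $c$ is $\sigma(c)=\max(c,1)$.

Initially, no attribute is owned and all records are blank, with their flags down. A node remembers the truth values of its atoms and premises from the previous round, initially false. An event \emph{happens at time $t$} when it is first visible in $x_t$. The output bit is the ownership bit of the output attribute.

\paragraph{Rules}
The following rules apply at each node $v$ and in each channel $(b,i)$. Flags, creations and $W$ always refer to that channel. Premises are those of Definition~\ref{def:rank}, evaluated on the attributes currently owned, except that the premise of $W$ is $\tau(b,3i)\vee\Diamond_1W$.

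\begin{enumerate}
\item[(R1)] \emph{Creation.} Suppose that the premise of $X$ is true at time $t$ and false at $t-1$, and that $v$ does not own $X$ at $t$. Then $X$ is \emph{created} at $t+1$, and all its flags go up. If $X=W$ and $\tau(b,3i)$ is true at $t$, the trigger is this tick. Otherwise, it is the first live atom of the premise that is true at $t$ and false at $t-1$. We call $t$ the trigger time.

\item[(R2)] \emph{Replay.} In a record with trigger time $t$, flag $c$ falls at time $t'+\sigma(c)$, where $t'>t$ is the first time at which the following condition holds.
\begin{enumerate}
\item[(a)] For a tick trigger: $\tau(b,3i+1)$ is true if $c=0$, and $\tau(b,3i+2)$ is true if $c\ge1$.
\item[(b)] For a trigger $Y$ or $\Diamond_jY$, let $S$ be $\{v\}$ or $N(v)$, respectively. Let $e_c$ count the nodes of $S$ that owned $Y$ at $t-1$ and whose flag $c$ of $Y$ is up at $t$. The condition is that flag $c$ of $Y$ has fallen at more than $e_c$ nodes of $S$ during $(t,t']$.
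\item[(c)] For a trigger $\Box_jY$: the number of successors whose flag $c$ of $Y$ is up at $t'$ is at most the number of successors at which $Y$ was created during $(t,t']$.
\end{enumerate}

\item[(R3)] \emph{Acquisition.} If $X$ is created at time $t$, then $v$ acquires $X$ at $t+1$, unless flag 0 of $X$ falls at $t+1$. In that case, the late bit is set instead.

\item[(R4)] \emph{Removal.} The node loses $W$ when flag 1 of $W$ falls. If $i=0$, it loses all program attributes when it acquires $W$. A record is blanked one round after its flag $c_i$ falls.

\item[(R5)] \emph{Ticks.} When flag $C+2j-3i-2$ of a late record falls, with $0\le j<C$, the tick $\tau(1-b,j)$ is true at that time. In addition, a start-up counter, which stops at $2C$, makes $\tau(0,j)$ true at time $2j$. Ticks are false at all other times.
\end{enumerate}

Cases (b) and (c) deal with the fact that a node cannot tell its successors apart. In case (b), fewer than $j$ successors precede the decisive one. In case (c), fewer than $j$ follow it. Bounded counters therefore suffice, whatever the degree.

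The next lemma states that the network follows the doubling process. Put $t_k=C(T_k-2)$, so that $t_0=0$ and $t_{k+1}=t_k+CT_k$.

\begin{lemma}[Timetable]\label{lem:time}
Rules (R1)--(R5) are implemented by a finite-state network with counting bound $h$. For every $k$ and $0\le j<C$, the tick $\tau(k\bmod2,j)$ is true at time $t_k+jT_k$ exactly at the nodes of $Z_k$. Run $(k,i)$ takes place in channel $(k\bmod2,i)$. With $T=T_k$ and $s=t_k+3iT$, each pair of rank $\rho\in\{1,\dots,T\}$ behaves as follows:
\begin{enumerate}
\item[(i)] it is created at time $s+2\rho-1$;
\item[(ii)] at time $s+2\rho$, it is acquired if $\rho<T$ and marked late if $\rho=T$;
\item[(iii)] its flag $0$ falls at time $s+T+\rho$, and its flag $c\ge1$ at time $s+2T+c\rho$.
\end{enumerate}
There are no other ticks or creations.
\end{lemma}

Appendix~\ref{app:time} contains the proof. Together with Theorem~\ref{thm:process}, the lemma yields the main result.

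\begin{theorem}\label{thm:main}
Every stratified program with $m$ strata, at most $a$ attributes per stratum, and grades at most $h$ is computed by a converging finite-state network with counting bound $h$. On any directed graph with $n$ nodes, the network stabilizes within $24(m+1)(a+1)n$ rounds. Each node changes its output at most $2\log_2(2(a+1)n)$ times.
\end{theorem}

\begin{proof}
Let $K$ be as in Theorem~\ref{thm:process}, so that $T_K\le2(a+1)n$. By Lemma~\ref{lem:time}, later phases have no ticks or creations, and every flag has fallen by time
\[
t_K+(3C-2)T_K=t_{K+2}-2T_K\le t_{K+2}-4.
\]
The records and the memory of the previous round settle within two more rounds. All states are therefore constant from time
\[
t_{K+2}<4CT_K\le24(m+1)(a+1)n.
\]
The owned pairs are then those of the doubling process, which are correct by Theorem~\ref{thm:process}. In each of the $K+1=\log_2T_K$ phases, a node loses the output attribute at most once and acquires it at most once.
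\end{proof}

\begin{corollary}\label{cor:main}
Every alternation-free sentence of the graded $\mu$-calculus is computed on all finite directed graphs by a converging recurrent GNN with $0/1$ features, sum aggregation and a ReLU combination function with integer weights. Its size is polynomial in that of the sentence, with grades written in unary. For ungraded sentences, and in particular for CTL formulas, max aggregation can be used instead.
\end{corollary}

\begin{proof}
We combine Theorem~\ref{thm:main} with the two translations of Sect.~\ref{sec:background}. A node has two records per program attribute and $2(m+1)$ records for $W$, each with $O(m)$ flags. The rules evaluate premises and update counters bounded by $h$ or $3C$. They are thus computed by a Boolean circuit of polynomial size. Ungraded sentences have $h=1$.
\end{proof}

Both bounds of Theorem~\ref{thm:main} have the optimal order in $n$, already for $\EFEG$. Proposition~\ref{prop:changes} forces $\Omega(\log n)$ output changes. On a path ending in a self-loop, the answer at the first node depends on the last label, which takes $n-1$ rounds to arrive.

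\section{Related work}
\label{sec:related}

\paragraph{Recurrent GNNs and fixed-point logics}
\citet{pflueger2024} allow arbitrary update functions and require only the output to stabilize. \citet{rosenbluth2025} show that recurrent ReLU networks match general message-passing algorithms when the graph size is supplied. \citet{bollen2025} avoid that input by evaluating approximations with increasing iteration bounds until a global halting test succeeds. The doubling process borrows this idea of increasing bounds. \citet{bollen2026} replace the halting test by a local protocol on undirected graphs. These last two works cover the whole graded $\mu$-calculus, which we do not, but both keep the iteration bound in an unbounded counter.

\paragraph{Finite precision}
\citet{ahvonen2024} characterize floating-point recurrent GNNs that accept a node as soon as it visits an accepting state, so that acceptance is never retracted. \citet{ahvonen2025} give stabilizing finite automata for monadic second-order properties of finite trees, where the circuits of Sect.~\ref{sec:example} do not arise. The closest work is that of \citet{bonet2026}. His impossibility result concerns networks whose limit at a node is determined by its label and the limits of its successors, and is recovered by iterating that dependency. Our networks depend on their transient behavior, so there is no conflict with that result. They show that finiteness and convergence alone do not cause the barrier. Proposition~\ref{prop:async} recovers the barrier for $\EFEG$ under a different hypothesis, with no assumption on precision.

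\paragraph{Accumulation}
We take from \citet{dolques2026} the diagnosis of divergence on circuits and the accumulation of attributes. Like their dangling attributes, our frozen records outlive what they refer to. Their propagation of fixed points from successors to predecessors also has a parallel in the proof of Theorem~\ref{thm:process}. Their other remedy, adding identifiers to objects, is not available to anonymous nodes with finitely many states. In distributed computing, \citet{reiter2017} studied automata that never return to an earlier state, and related their asynchronous version to least fixed points.

\paragraph{Signals and clocks}
Measuring time by the meeting of signals of different speeds is a classical technique for cellular automata \citep{fischer1965,mazoyer1999}. \citet{wacker2017} applies it to synchronization on graphs. In our setting, edges are one-way, degrees are unbounded, and a long computation may occur in a graph of small diameter. Our signals therefore follow the ranks of the computation itself, which is the purpose of rule (R2).

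\section{Conclusion}
\label{sec:conclusion}

This paper asked whether a converging GNN with finitely many states can compose fixed points of opposite polarities on directed graphs. We showed that it can, for the whole alternation-free graded $\mu$-calculus, in linear time and with a logarithmic number of revisions per node. An unfinished computation is always long enough to serve as the clock for its own restart. We also showed that the result fails for asynchronous updates and for accumulating rules that are not monotone.

Mutual recursion between least and greatest fixed points remains open. Our process restarts only $O(\log n)$ times, whereas the usual evaluation of such a sentence may restart its inner fixed point linearly often. A first test case is the existence of a walk that visits $p$ infinitely often. We do not know whether a converging finite-state network computes it on all directed graphs.

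\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Lemma \ref{lem:time}}
\label{app:time}

\begin{proof}
The rules determine the events at each time from the earlier history. It is therefore enough to take the history described by the lemma, complete it with the removals of (R4), and check that it obeys the other rules. Fix a run $(k,i)$, and put $b=k\bmod2$, $T=T_k$ and $s=t_k+3iT$.

\medskip\noindent\emph{1. Runs do not interfere.}
In this history, the acquisitions of the run happen between $s+2$ and $s+2T-2$. The attribute $W$ is acquired exactly on $V_k$, and is lost between $s+2T+1$ and $s+3T-1$. All ownership changes of the run thus lie in $(s,s+3T)$, and the next run starts at $s+3T$. By induction on the runs, the program pairs owned at time $s$ form the set $O$ of the doubling process. The static atoms of stratum $i$ are constant on $[s,s+3T)$.

The last flag of the run falls no later than
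\[
s+2T+c_iT=t_k+(3C-2)T=t_{k+2}-2T.
\]
The channel is therefore blank before its next use, in phase $k+2$. Outside the intervals $[s,s+3T)$ of its own runs, its copy of $W$ is owned nowhere and $\tau(b,3i)$ is false. All its premises are then false, and (R1) creates nothing.

\medskip\noindent\emph{2. Rule (R1).}
For $0\le r<T$, the pairs over $M_i\cup\{W\}$ owned at times $s+2r$ and $s+2r+1$ are those of $F_r$. For the rest of the run, the owned set is contained in $F_{T-1}$ and only shrinks.

At time $s$, the tick makes the premise of $W$ true on $Z_k$. This creates the pairs of rank 1 at $s+1$. Their premises may become true again, but only at a time in $[s+2,s+2T-2]$, when they are already owned. By monotonicity, the premise of a pair of rank $\rho\in\{2,\dots,T\}$ becomes true exactly once, at time $s+2(\rho-1)$. This pair is created one round later. Pairs of rank 0 are owned throughout the run. The premises of the remaining pairs fail on $F_{T-1}$, so they never hold. This gives (i), with no other creation.

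\medskip\noindent\emph{3. Rule (R2).}
Put $s_0=s+T$ and $s_c=s+2T$ for $c\ge1$. Statement (iii) says that flag $c$ of a pair of rank $\rho$ falls at $s_c+\sigma(c)\rho$. We must thus check that its condition in (R2) first holds at
\[
t^*=s_c+\sigma(c)(\rho-1).
\]
For $\rho=1$, this is case (a), since the required tick occurs at $s_c$.

Let $2\le\rho\le T$. The trigger time is $t=s+2(\rho-1)$, and $t^*-t\ge T-\rho+1>0$. The premise became true at $t$ while its static atoms stayed fixed, so some live atom became true. Let $Y$ be the attribute of the recorded atom. Call \emph{sources} the nodes inspected by this atom at which $Y$ is created during the run. A source is \emph{old}, \emph{decisive} or \emph{young} according as the rank of $Y$ there is less than, equal to, or greater than $\rho-1$. There is a decisive source, because the atom changed at $t$. Among the inspected nodes, only sources have flags of $Y$ up. Flag $c$ falls before $t^*$ at old sources, at $t^*$ at decisive ones, and after $t^*$ at young ones.

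In case (b), the sources that owned $Y$ at $t-1$ are the old ones. Exactly $e_c$ falls therefore happen during $(t,t^*)$, and at least one more happens at $t^*$. The condition first holds at $t^*$.

In case (c), the sources created after $t$ are the young ones. At a time in $(t,t^*)$, flag $c$ is up at every young source created so far, and also at a decisive source. The condition then fails. At $t^*$, the flag is up exactly at the young sources created so far, and the condition holds. This gives (iii).

\medskip\noindent\emph{4. Rules (R3) and (R5).}
A pair of rank $\rho$ is marked late exactly when $s+T+\rho=s+2\rho$, that is, when $\rho=T$. This gives (ii).

For $0\le j<C$, the number $c=C+2j-3i-2$ satisfies $1\le c\le c_i$. At a late pair, this flag falls at time
\[
s+2T+cT=t_k+(C+2j)T_k=t_{k+1}+jT_{k+1}.
\]
This time does not depend on $i$. Hence (R5) produces exactly the stated ticks of phase $k+1$, on $Z_{k+1}$. The start-up counter produces those of phase 0, since $t_0+jT_0=2j$ and $Z_0=V$.

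\medskip\noindent\emph{5. Finitely many states suffice.}
For each attribute $Y$, channel and flag, a node displays bits stating that it owns $Y$, that it lacks $Y$, that $Y$ has just been created, that the flag is up, and that the flag has just fallen. One more bit states that the flag is up and $Y$ was owned in the previous round. The rules use the successors only through the counts of these bits. Premises need these counts only up to $h$.

In case (b), the trigger was false at $t-1$. Hence $e_c<j\le h$ for $\Diamond_jY$, and $e_c=0$ for $Y$. The node stores $e_c$ and subtracts the falls that it sees until they exceed the remainder. In case (c), the trigger was true at $t$, when all young sources lacked $Y$. There are thus fewer than $j\le h$ of them, and the node counts their creations. In both cases, a count is compared with a stored number less than $h$, so capping it at $h$ does not affect the outcome.

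The delays need countdowns bounded by $3C$, and the start-up counter is bounded by $2C$. The memory of a node is therefore bounded independently of the graph. The function $\delta$ may be defined arbitrarily in situations that do not occur in this history.
\end{proof}

\end{document}
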